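# Exchangeable Markov trees: self-similarity, stable trees and weak continuity of prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random leaf-labelled trees that are exchangeable, consistent under subsampling, and Markov in the sense that the two sides of an edge are independent given the split that it induces. Neither a splitting rule nor self-similarity is assumed. A rooted process of this kind in which two disjoint non-singleton clades can occur is shown to be a Markov branching process started from an exchangeable partition. The unrooted processes are classified completely. The only binary ones are the uniform tree and the uniform caterpillar, and the only ones in which no leaf stays attached directly to a branch point as the sample grows are the samples from stable trees. Finally, among consistent Markov branching processes with exponential holding times, we determine those whose predictive distributions are weakly continuous. Up to time scale they are the star and a one-parameter family, whose only binary member is Aldous's critical beta-splitting model.

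## 1 Introduction

### 1.1 Background

This paper is about exchangeable, consistent random trees in which the parts on the two sides of an edge are conditionally independent. It takes up two questions that Dempsey and McCullagh (2014a) answered for survival processes, whose nested risk sets are the clades of a tree with a single spine. Which processes are Markov? Which of them give predictions that are insensitive to the breaking of ties?

Their definition of the Markov property uses a splitting rule, as does the Markov branching model of Aldous (1996). A splitting rule asserts conditional independence, but it also asserts *self-similarity*: the law of a subtree does not depend on the size of the sample containing it. The known classification theorems start from this stronger assumption. They include the representation by homogeneous fragmentations (Bertoin, 2001; Haas, Miermont, Pitman and Winkel, 2008), the determination of Gibbs fragmentation trees (McCullagh, Pitman and Winkel, 2008), and the characterization of stable trees among self-similar fragmentation trees by invariance under re-rooting (Haas, Pitman and Winkel, 2009).

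Conditional independence alone is the assumption behind conditional clade distributions in phylogenetics (Larget, 2013). For lifetimes with time-homogeneous rates, Brigo, Mai and Scherer (2013) deduce lack of memory from the Markov property of every subsample. Their argument uses translation in time, which is not available for tree shapes.

We show that self-similarity need not be assumed. For rooted trees in which two disjoint non-singleton clades can occur, it holds everywhere below the first split (Theorem 2.5). For unrooted trees we obtain a complete list with no further hypothesis (Theorem 3.1). The list gives characterizations of the uniform binary tree, which is the sample from the Brownian continuum random tree (Aldous, 1993), and of the samples from stable trees. It also contains an infinite-dimensional family that appears to be new.

In a tree with edge lengths, the counterpart of a tied failure time is a vertex with three or more children. Dempsey and McCullagh (2014b, Theorem 5.1) proposed weak continuity as an explanation for the empirical success of the critical beta-splitting model, working within binary splitting rules of product form. Theorem 4.1 treats all consistent splitting rules, binary or not.

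### 1.2 Trees and splits

A *tree* on a finite set has its leaves labelled by that set and has no vertex of degree two. An edge is *internal* if neither end is a leaf, and a *star* has no internal edge. Restriction to a subset deletes the other leaves and suppresses vertices of degree two.

An *unrooted tree process* is a family of random trees on the finite subsets of $\mathbb N$, compatible under restriction, whose law is invariant under permutations. A *rooted* process has an extra leaf $0$, which is always present and never permuted. We write $[n]=\{1,\ldots,n\}$ and $x^{\uparrow m}=x(x+1)\cdots(x+m-1)$.

For disjoint non-empty sets $A,B$, let $[A|B]$ be the event that some edge of the tree on $A\cup B$ separates $A$ from $B$. In the rooted case we always put $0$ in $B$, count it in $|B|$, and call $A$ a *clade*. Cutting the edge gives two *sides*, $\mathcal T^A$ and $\mathcal T^B$. Formally, $\mathcal T^A$ is the restriction to $A\cup\{b\}$ with $b\in B$ regarded as a root. It does not depend on the choice of $b$.

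Let $*$ be one more leaf, and write $A*$ for $A\cup\{*\}$. The new leaf is attached on one side of the edge, on the other side, or to the edge itself. This gives two facts.

- **(T1)** $[A|B]=[A{*}|B]\cup[A|B{*}]$.
- **(T2)** On $[A{*}|B]$, the side $\mathcal T^B$ is unchanged, while $\mathcal T^{A*}$ determines both $\mathcal T^A$ and whether $[A|B{*}]$ occurs. The same holds with $A$ and $B$ interchanged.

## 2 Exchangeable Markov trees

### 2.1 The Markov property

**Definition 2.1.** A tree process is *Markov* if $\mathcal T^A$ and $\mathcal T^B$ are conditionally independent given $[A|B]$, whenever this event has positive probability.

A rooted process $Q=(Q_n)$ is a *Markov branching process* if, given the partition of $[n]$ at the first split, the subtrees on its blocks are independent with laws $Q_{n_1},\ldots,Q_{n_r}$. Its *splitting rule* $q(n_1,\ldots,n_r)$ is the probability of a specified first partition with these block sizes. Such a process is Markov, because the probability of a tree is a product over its vertices.

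For $|A|=k\ge2$ and $|B|=l\ge2$, put $P(k,l)=\operatorname{pr}[A|B]$. Let $L_{k,l}$ and $R_{k,l}$ be the conditional laws of $\mathcal T^A$ and $\mathcal T^B$. If $P(2,2)=0$, every tree is a star, so assume in this section that $P(2,2)>0$.

### 2.2 Dependence on the sample size

Call a function on $[k_0,\infty)\times[l_0,\infty)$ *tame* if it is continuous and has a holomorphic extension to $\operatorname{Re}k>k_0$, $\operatorname{Re}l>l_0$, with at most polynomial growth on $\operatorname{Re}k\ge k_0+1$, $\operatorname{Re}l\ge l_0+1$. Sums, products and positive integer shifts of tame functions are tame on their common domain.

By Carlson's theorem, a holomorphic function of polynomial growth on a right half-plane is zero if it vanishes at all large integers. Applying this in each variable shows that a tame function is zero if it vanishes at all integer points with both coordinates large. Holomorphic functions on a connected domain have no zero divisors. Hence, if a product of two tame functions vanishes at those points, one factor vanishes on its whole domain.

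**Lemma 2.2.** *Consider any tree process. Let $A_0,B_0$ be disjoint sets of sizes $k_0,l_0\ge2$, and let $E\subset[A_0|B_0]$ be an event determined by the tree on $A_0\cup B_0$. Then*
$$P_E(k,l)=\operatorname{pr}(E\cap[A|B]),\qquad A\supset A_0,\quad B\supset B_0,\quad |A|=k,\quad |B|=l,$$
*is the restriction to the integers of a tame function. It is strictly positive if $\operatorname{pr}(E)>0$.*

The proof is in Appendix A. In particular, every $P(k,l)$ is positive.

### 2.3 Adding one particle

**Lemma 2.3.** *In a Markov process, for all $k,l\ge2$ and all functions $\phi$ of $\mathcal T^A$ and $\psi$ of $\mathcal T^B$,*
$$(L_{k,l+1}\phi-L_{k,l}\phi)\,(R_{k+1,l}\psi-R_{k,l}\psi)=0. \tag{2.1}$$
*If $L_{k,l+1}=L_{k,l}$, then deleting one leaf from $L_{k+1,l}$ gives $L_{k,l}$.*

*Proof.* Put $S=[A|B]$, $S_1=[A{*}|B]$ and $S_2=[A|B{*}]$. Centre $\phi$ and $\psi$ so that their means given $S$ are zero. The two factors in (2.1) are then $x=E(\phi\mid S_2)$ and $y=E(\psi\mid S_1)$.

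By (T1), $S\setminus S_2\subset S_1$. By (T2) and the Markov property, $\psi$ is independent of $(\phi,1_{S_2})$ given $S_1$. Therefore
$$E(\psi;S\setminus S_2)=y\operatorname{pr}(S\setminus S_2),\qquad E(\phi\psi;S\setminus S_2)=y\,E(\phi;S\setminus S_2)=-xy\operatorname{pr}(S_2).$$
The Markov property on $S_2$ gives
$$E(\phi\psi;S_2)=x\,E(\psi;S_2)=-xy\operatorname{pr}(S\setminus S_2).$$
Adding, $E(\phi\psi\mid S)=-xy$. The left side is zero by the Markov property on $S$, which proves (2.1).

By symmetry, $E(\phi;S\setminus S_1)=x\operatorname{pr}(S\setminus S_1)$. So $x=0$ implies $E(\phi;S_1)=0$, which is the second assertion. ∎

Equation (2.1) leaves open which factor vanishes at each $(k,l)$. The next result shows that one choice works for all sample sizes.

**Proposition 2.4.** *In a Markov process, either $L_{k,l}$ does not depend on $l$ for any $k$, or $R_{k,l}$ does not depend on $k$ for any $l$. In the first case, the laws $Q_k=L_{k,l}$ form a Markov branching process.*

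*Proof.* For an event $E$ concerning $\mathcal T^{A_0}$ and an event $H$ concerning $\mathcal T^{B_0}$, define
$$X_E=P_E(k,l+1)P(k,l)-P_E(k,l)P(k,l+1),$$
$$Y_H=P_H(k+1,l)P(k,l)-P_H(k,l)P(k+1,l).$$
By Lemma 2.2, $X_E$ is tame on $k\ge|A_0|$, $l\ge2$, and $Y_H$ is tame on $k\ge2$, $l\ge|B_0|$. If both alternatives fail, some $X_E$ and some $Y_H$ are not identically zero. But (2.1) says that $X_EY_H$ vanishes at every integer point of the common domain, a contradiction.

In the first case the $Q_k$ are exchangeable, and they are consistent by Lemma 2.3. Condition on $[A|B]$ and on the blocks $A_1,\ldots,A_r$ of the first split of $\mathcal T^A$. On $[A_i|(A\cup B)\setminus A_i]$, this conditioning event and all the other subtrees are determined by the side opposite to $A_i$. So, if $|A_i|\ge2$, the law of $\mathcal T^{A_i}$ given the other subtrees is $Q_{|A_i|}$. This is the branching property. ∎

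The two alternatives resemble the two classical sufficient conditions for a function of a Markov chain to be Markov (Rogers and Pitman, 1981).

### 2.4 Self-similarity

Let $\Pi$ be an exchangeable partition of $\mathbb N$ and let $Q$ be a Markov branching process. The process *$Q$ started from $\Pi$* places independent $Q$-trees on the blocks of $\Pi$. If the sample meets more than one block, these trees are joined at a single vertex next to the root. The one-block partition gives $Q$ itself.

**Theorem 2.5.** *Consider a rooted tree process in which, with positive probability, $\{1,2\}$ and $\{3,4\}$ are both clades of the tree on $[4]$. The process is Markov if and only if it is a Markov branching process started from an exchangeable partition.*

*Proof.* In such a process the probability of a tree is a product of one factor for the first split and a factor $q$ for each later split. This gives sufficiency.

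For necessity, we first show that the second alternative of Proposition 2.4 implies the first. Take disjoint sets $A,A'$ of sizes $k,k'\ge2$. Let $D$ be the event that both are clades of the tree on $A\cup A'$. Two applications of Lemma 2.2 show that $\operatorname{pr}(D)>0$.

Given that $A$ is a clade, $D$ is determined by the side opposite to $A$. So the law of $\mathcal T^A$ given $D$ is $L_{k,k'+1}$. Given that $A'$ is a clade, both $D$ and $\mathcal T^A$ are determined by the side opposite to $A'$. That side has law $R_{k',k+1}$, which by assumption does not depend on $k'$. Hence $L_{k,l}$ is constant in $l\ge3$. Every $X_E$ then vanishes at all large integer points, so it vanishes identically, and $L_{k,l}=Q_k$ for all $l\ge2$.

Let $\Pi_n$ be the partition at the first split of the tree on $[n]$. As in Proposition 2.4, given $\Pi_n$ the subtrees on its blocks are independent $Q$-trees. Fix $m\le n$. Since $Q$ is consistent, given the restriction of $\Pi_n$ to $[m]$, the trees on the blocks of this restriction are also independent $Q$-trees.

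The restriction is either $\Pi_m$ or a single block, and once it is a single block it remains so as $n$ increases. It is therefore eventually constant. The limits define an exchangeable partition $\Pi$ of $\mathbb N$, and letting $n\to\infty$ gives the representation. ∎

The partition $\Pi$ corresponds to the delay in Gnedin and Pitman (2005, Theorem 9), whose limiting argument is followed in the last step. For binary trees the hypothesis on clades is unnecessary. If it fails, the tree is the comb, which is Markov branching.

**Example.** In general the hypothesis is needed. Give the particles independent geometric lifetimes, and let the non-singleton clades be the successive sets of particles that have *died*. This process is Markov. Given that three specified particles die before all the others, the probability that they die together is less than one, and their subtree is binary with positive probability. As the number of other particles grows, the probability that they die together tends to one. So $L_{3,l}$ depends on $l$.

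## 3 Unrooted trees

### 3.1 The classification

For a non-leaf vertex $v$, let $d_v$ be the number of internal edges at $v$, and $s_v$ the number of adjacent leaves. The laws in the classification are built from two parameters $\alpha,\epsilon$ and a non-negative array $a(k,s)$, indexed by $k,s\ge0$ with $k+s\ge3$. Put
$$\delta=-2\alpha-\epsilon,\qquad w(d,s)=\sum_{i=0}^s\binom si a(d+i,s-i), \tag{3.1}$$
and, for a tree $t$ on $n\ge3$ leaves,
$$p_n(t)=\frac{\prod_v w(d_v,s_v)}{w(0,3)\,(3+\delta)^{\uparrow(n-3)}}. \tag{3.2}$$
The array is required to satisfy
$$w(2,1)=\epsilon,\qquad w(1,2)=1-\alpha. \tag{3.3}$$

**Theorem 3.1.** *The unrooted Markov tree processes are exactly the following.*

1. *Processes whose trees never have more than one internal edge.*

2. *The laws (3.2) satisfying (3.3), with $0<\epsilon\le\alpha$, $\alpha+\epsilon\le1$ and*
$$a(k,s)=g\,1_{\{(k,s)=(3,0)\}}+\int y^kz^se^{-y/\alpha-z}\,M(dy,dz)<\infty.$$
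*Here $g\ge0$, and $g=0$ unless $\epsilon=\alpha$. The measure $M$ on $[0,\infty)^2\setminus\{0\}$ satisfies $M(S_cU)=c^\delta M(U)$ for all $c>0$ and Borel sets $U$, where $S_c(y,z)=(c^\alpha y,cz)$.*

3. *The laws (3.2) with $0<\epsilon\le1$ and $\beta=-\alpha\ge\epsilon$, where $a(k,s)=0$ for $k\ge3$ and, for some $K\ge0$,*
$$a(2,s)=\epsilon(1-\epsilon)^{\uparrow(s-1)},\qquad a(1,s)=\frac{a(2,s)+(\beta-\epsilon)^{\uparrow s}}{\beta},$$
$$a(0,s)=\frac{a(2,s)/2+(\beta-\epsilon)^{\uparrow s}}{\beta^2}+K(2\beta-\epsilon)^{\uparrow s}.$$

The trees in the third class are *caterpillars*: their non-leaf vertices lie on a path.

**Corollary 3.2.** *There are exactly two binary unrooted Markov tree processes: the uniform distribution on binary trees and the uniform distribution on binary caterpillars.*

Call an unrooted process *diffuse* if almost surely $[\{1,j\}|\{2,3\}]$ occurs for some $j>3$. This means that leaf $1$ does not remain adjacent to the branch point of $1,2,3$ as the sample grows.

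**Corollary 3.3.** *The diffuse unrooted Markov tree processes are exactly those given, for some $1/2\le\alpha<1$, by*
$$p_n(t)=\frac1{(1-\alpha)^{\uparrow(n-2)}}\prod_v\Bigl\{(1-\alpha)\prod_{j=2}^{d_v+s_v-2}(j\alpha-1)\Bigr\}. \tag{3.4}$$

With one leaf regarded as the root, (3.4) is the law of the shape spanned by $n-1$ sampled leaves of the stable tree of index $1/\alpha$ (Duquesne and Le Gall, 2002, Section 3.3).

The proof of Theorem 3.1 occupies Sections 3.2–3.5. Processes in the first class are Markov because both sides of an internal edge are stars. So we consider a Markov process outside that class.

### 3.2 Product form

Without a root, $R_{k,l}=L_{l,k}$, and the two alternatives of Proposition 2.4 coincide. Both sides of an internal edge therefore follow one Markov branching process $Q$, with splitting rule $q$. If $q(2,1)$ were zero, every side would be a star and the process would be in the first class. So $q(2,1)>0$, and Lemma 2.2 applied to $Q$ gives $q(m,1)>0$ for all $m$.

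Specify a partition of $[n]$ with block sizes $n_0,\ldots,n_r$, where $r\ge2$ and $n_0\ge2$. The probability that its blocks are the branches at one vertex is
$$P(n_0,n-n_0)\,q(n_1,\ldots,n_r). \tag{3.5}$$
Any block of size at least two may be listed first. For the sizes $i,1,j$ with $i,j\ge2$, this gives
$$P(i,j+1)\,q(j,1)=P(i+1,j)\,q(i,1).$$
Put $u(1)=u(2)=1$ and $u(m+1)=u(m)/q(m,1)$ for $m\ge2$. The last equation says that $P(k,l)=C_{k+l}\,u(k)u(l)$ for some positive constants $C_n$, $n\ge4$.

Now define
$$W(n_1,\ldots,n_r)=q(n_1,\ldots,n_r)\,\frac{u(n_1+\cdots+n_r)}{u(n_1)\cdots u(n_r)}.$$
Then (3.5) equals $C_nW(n_1,\ldots,n_r)\prod_{i=0}^ru(n_i)$. Hence any argument of $W$ that is at least two may be replaced by an arbitrary $n_0\ge2$. So $W=w(d,s)$ depends only on the number $s$ of arguments equal to one and the number $d-1$ of the others.

By induction, $u(m)Q_m(t)=\prod_vw(d_v,s_v)$, with the root edge counted as internal. Thus, for $m\ge2$, $u(m)$ is the total weight of the rooted trees on $m$ leaves. Joining two sides gives
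$$p_n(t)=C_n\prod_vw(d_v,s_v),\qquad n\ge4. \tag{3.6}$$
For the star, this equation defines $w(0,n)$. Both $w(2,1)$ and $w(1,2)$ are positive.

### 3.3 The consistency condition

We insert leaves one at a time, as Marchal (2008) does for stable trees. Put
$$\epsilon=w(2,1),\qquad D(d,s)=w(d,s+1)+s\,w(1,2)\,w(d+1,s-1).$$
A new leaf is attached to a vertex, to a leaf edge, or to an internal edge. If $t$ has $V$ non-leaf vertices, its extensions therefore have total weight
$$\sum_vD(d_v,s_v)\prod_{v'\ne v}w(d_{v'},s_{v'})+\epsilon(V-1)\prod_vw(d_v,s_v). \tag{3.7}$$
Consistency says that this is $C_n/C_{n+1}$ times the weight of $t$.

Since $\sum_vs_v=n$ and $\sum_v(d_v-2)=-2$, we may multiply $w(d,s)$ by $\mu^s\kappa^{d-2}$ for any $\mu,\kappa>0$, adjusting $C_n$ and the total weights $u(m)$ accordingly. This multiplies the positive quantity $h=D/w+\epsilon$ by $\mu$. Choose $\mu$ so that $h(2,1)=1$, and define $\alpha$ by $h(1,2)=2-\alpha$. Then $0<\epsilon\le1$ and $2-\alpha-\epsilon\ge2\epsilon>0$.

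Apply (3.7) to the binary caterpillar, which has two vertices of type $(1,2)$ and $n-4$ of type $(2,1)$. With $\delta=-2\alpha-\epsilon$, the result is
$$C_n/C_{n+1}=n+\delta,\qquad n\ge4.$$
Next apply it to a vertex of type $(d,s)$ whose $d$ internal edges each end in a pair of leaves. For $(d,s)\ne(0,3)$, this gives
$$D(d,s)=(\delta+d\alpha+s)\,w(d,s). \tag{3.8}$$
The same count for rooted trees, using (3.8), gives $u(m+1)=(m-\alpha)u(m)$ for $m\ge2$.

### 3.4 Leaves at a branch point

Fix $n\ge3$, and let $\Sigma_n$ be the event that the tree on $[n]$ is a star. For $i\le n$, let $X_i$ be the limiting frequency of the leaves $j>n$ for which $[\{i,j\}\,|\,[n]\setminus\{i\}]$ occurs. These are the leaves attached to the edge leading to $i$.

Write $n=k+s$ with $k\ge1$. By de Finetti's theorem and (3.6), for integers $m_i\ge2$,
$$E\Bigl(\prod_{i=1}^kX_i^{m_i-1};\,\Sigma_n\Bigr)=C_{s+\sum m_i}\,w(k,s)\prod_{i=1}^ku(m_i). \tag{3.9}$$
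Indeed, both sides are the probability of a vertex whose branches are $k$ specified sets of sizes $m_i$ and $s$ specified single leaves.

Take $n=3$ and $k=1$. The recursions for $C$ and $u$ show that $x\operatorname{pr}(X_1\in dx)$ has the moments of a positive multiple of the $\mathrm{Beta}(2-\alpha,\,2-\alpha-\epsilon)$ law. So on $(0,1)$ the variable $X_1$ has density proportional to $x^{-\alpha}(1-x)^{1-\alpha-\epsilon}$. Integrability forces $\alpha<1$.

We can now choose $\kappa$ so that $w(1,2)=1-\alpha$. Then (3.3) holds and $u(m)=(1-\alpha)^{\uparrow(m-1)}$. Also $3+\delta>0$. Define $C_3=(3+\delta)C_4$ and $w(0,3)=1/C_3$. Then (3.6) becomes (3.2), and (3.8) holds at $(0,3)$ because $p_4$ sums to one.

If $w(k,s)>0$, then $\gamma=\delta+k\alpha+s\ge0$ by (3.8). The right side of (3.9) is $C_nw(k,s)$ times the corresponding moment of the Dirichlet law with parameters $(1-\alpha,\ldots,1-\alpha,\gamma)$, the last coordinate being absent if $\gamma=0$. Moments in which every exponent is positive determine a finite measure on $(0,1]^k$. Hence
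$$\operatorname{pr}(\Sigma_n,\ X_1>0,\ldots,X_k>0)=C_n\,w(k,s). \tag{3.10}$$
This also holds when $w(k,s)=0$ or $k=0$.

Define
$$a(k,s)=\operatorname{pr}(\Sigma_n,\ X_i>0\text{ exactly when }i\le k)/C_n.$$
This array is non-negative, and (3.10) with exchangeability gives (3.1).

**Proposition 3.4.** *The Markov processes outside the first class are exactly the laws (3.2) for which $\alpha<1$, $0<\epsilon\le1$, and $a$ is a non-negative array satisfying (3.3) and*
$$(\delta+k\alpha+s)\,a(k,s)=a(k+1,s)+a(k,s+1),\qquad k+s\ge3. \tag{3.11}$$

*Proof.* Define a linear functional by $\mathcal L(y^kz^s)=a(k,s)$ for $k+s\ge3$, so that $w(d,s)=\mathcal L(y^d(y+z)^s)$. Consider the equation
$$\mathcal L\bigl((\delta+\alpha y\,\partial_y+z\,\partial_z-y-z)f\bigr)=0.$$
For $f=y^kz^s$ it is (3.11). For $f=y^d(y+z)^s$ it is (3.8) with $w(1,2)=1-\alpha$. The two families of polynomials span the same space, so the two recursions are equivalent. This proves necessity.

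Conversely, given (3.3) and (3.8), the sum (3.7) is $n+\delta$ times the weight of $t$. So the measures (3.2) are consistent, and they are probabilities because $p_3=1$. They are exchangeable, and their product form makes them Markov. The binary tree on five leaves has positive probability, so the process is outside the first class. ∎

### 3.5 Solving the recursion

**Lemma 3.5.** *Let $\alpha>0$ and $\gamma\ge0$. Suppose that $b(k,s)\ge0$ satisfies*
$$(\gamma+k\alpha+s)\,b(k,s)=b(k+1,s)+b(k,s+1),\qquad k,s\ge0.$$
*Then $b(k,s)=\int y^kz^se^{-y/\alpha-z}\,dN$ for a measure $N$ on $[0,\infty)^2$ that has a finite Laplace transform on $(0,\infty)^2$ and satisfies $N(S_cU)=c^\gamma N(U)$.*

The proof is in Appendix B.

*Proof of Theorem 3.1.* Suppose first that $a(3,0)>0$. Equation (3.11) at $(3,0)$ gives $\alpha\ge\epsilon>0$, and (3.3) gives
$$1-\alpha-\epsilon=a(2,1)+a(1,2)\ge0.$$
For $i=0,1,2,3$, apply Lemma 3.5 to $a(i+k,3-i+s)$. Its exponent is
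$$\gamma_i=\alpha-\epsilon+(3-i)(1-\alpha)\ge0.$$
Call the resulting measure $N_i$. The Laplace transforms of $zN_{i+1}$ and $yN_i$ have the same Taylor series at $(1/\alpha,1)$, so these two measures are equal.

We may therefore define $M$ as $y^{-3}N_3$ on $\{y>0\}$ and as $z^{-3}N_0$ on $\{z>0\}$. Then $N_i=y^iz^{3-i}M$ away from the origin, and $M$ has the stated scaling. Scaling allows $N_i$ an atom at the origin only if $\gamma_i=0$, which means $i=3$ and $\epsilon=\alpha$. Thus the array belongs to the second class.

Conversely, for $M$ as in the theorem,
$$\int(c^\alpha y)^k(cz)^se^{-c^\alpha y/\alpha-cz}\,dM=c^{-\delta}\int y^kz^se^{-y/\alpha-z}\,dM.$$
Finiteness for every $c>0$ justifies differentiation at $c=1$, which gives (3.11). The term in $g$ satisfies (3.11) when $\epsilon=\alpha$.

Now suppose that $a(3,0)=0$. By (3.11) and non-negativity, $a(k,s)=0$ for all $k\ge3$. With $\beta=-\alpha$, condition (3.3) reads
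$$a(2,1)=\epsilon,\qquad a(1,2)=1+\beta-2\epsilon.$$
The recursion gives the stated formula for $a(2,s)$.

We claim that $\beta>0$. If $\epsilon=1$, this follows from $a(1,2)\ge0$. If $\epsilon<1$, the non-negative sequence $a(1,s)/\Gamma(s+\beta-\epsilon)$ decreases at step $s$ by $a(2,s)/\Gamma(s+1+\beta-\epsilon)$. These decrements are of exact order $s^{-1-\beta}$ and must be summable, which proves the claim.

Substitution shows that the stated $a(1,s)$ solves its recursion with the right initial value. If $\beta<\epsilon$, the term $(\beta-\epsilon)^{\uparrow s}$ is negative and dominates for large $s$. Hence $\beta\ge\epsilon$. The stated $a(0,s)$, with $K$ real, is the general solution of the remaining recursion. Its last term dominates when $K\neq0$, so it is non-negative exactly when $K\ge0$. This gives the third class, in both directions. ∎

### 3.6 Examples

*Proof of Corollary 3.2.* A binary process is outside the first class. It gives no mass to stars with four or more leaves, so $a(k,s)=0$ for $k+s\ge4$. Then (3.11) gives
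$$(\delta+k\alpha+3-k)\,a(k,3-k)=0,\qquad k=0,1,2,3.$$
The four coefficients are distinct, so at most one of these four entries is non-zero. Since $a(3,0)+a(2,1)=\epsilon>0$, it is $a(3,0)$ or $a(2,1)$.

In the first case $w$ is constant on $d+s=3$, and the law is uniform. In the second, $w(3,0)=0$, so the tree is a binary caterpillar, and it is uniform by exchangeability. Both occur in Theorem 3.1: take $g=\epsilon=\alpha=1/2$ with $M=0$, or $\epsilon=\beta=1$ with $K=0$. ∎

*Proof of Corollary 3.3.* By de Finetti's theorem, the process is diffuse if and only if $X_1,X_2,X_3>0$ almost surely for $n=3$. This excludes the first class, and it gives $a(k,s)=0$ for $k+s=3$, $s\ge1$. By (3.11), $a(k,s)=0$ whenever $s\ge1$.

Thus $w(d,s)=a(d+s,0)$, and (3.3) gives $a(3,0)=\epsilon=1-\alpha$. The recursion becomes
$$a(k+1,0)=((k-1)\alpha-1)\,a(k,0).$$
It forces $\alpha\ge1/2$ and yields (3.4). Conversely, these arrays satisfy Proposition 3.4, and (3.10) shows that the processes are diffuse. ∎

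The second class is much larger than the stable family. Fix $0<\epsilon<\alpha$ with $\alpha+\epsilon<1$. For $b\ge0$, let $M_b$ be the image of $t^{\delta-1}dt$ under $t\mapsto(t^\alpha,bt)$. The integrals defining $a$ are finite because $\delta+3\alpha>0$.

For $M_b$, the ratio $w(1,2)/w(2,1)$ is continuous in $b$ and equals one at $b=0$. The substitution $t\mapsto t/b$ shows that it grows like $b^\alpha$. It therefore takes the value $(1-\alpha)/\epsilon$, and a multiple of the corresponding $M_b$ satisfies (3.3). Mixtures over $b$ are subject only to finiteness and the two linear constraints (3.3), so they form an infinite-dimensional family. Distinct mixtures give distinct processes, since (3.10) and (3.3) recover $w$, and $w$ determines $M$.

## 4 Ties and weak continuity

### 4.1 Holding times and sequential description

Let $Q$ be a rooted Markov branching process. Put $\zeta_1=0$, choose $\zeta_2>0$, and set $\zeta_{n+1}=\zeta_n/(1-q(n,1))$ for $n\ge2$. For $\mathbf n=(n_1,\ldots,n_k)$ with sum $n$, put $\lambda(\mathbf n)=\zeta_nq(\mathbf n)$. Haas, Miermont, Pitman and Winkel (2008, Proposition 3) show that
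$$\lambda(\mathbf n)=\sum_{j=1}^k\lambda(\mathbf n+e_j)+\lambda(\mathbf n,1). \tag{4.1}$$
They also show that giving each clade of size $m$ an exponential holding time of rate $\zeta_m$ produces a consistent process in continuous time. Every symmetric non-negative solution of (4.1) with $\lambda(1,1)>0$ arises in this way.

The observation is the array of times $T_{ij}$ at which the pairs of particles separate. On each tree shape, its density is the product of $\lambda(\mathbf n)$ over the vertices and of $e^{-\zeta_m\ell}$ over the non-leaf clades, where $m$ is the size and $\ell$ the holding time.

Taking ratios of densities describes the next particle, which travels outwards from the root. It leaves an edge carrying $m$ particles at rate $\zeta_{m+1}-\zeta_m=\lambda(m,1)$. At a vertex it follows branch $j$ with probability
$$\pi_j(\mathbf n)=\lambda(\mathbf n+e_j)/\lambda(\mathbf n),$$
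and otherwise it starts a new branch there.

### 4.2 Weak continuity of predictions

Say that predictions are *weakly continuous* if, for each $n$, the conditional law of $(T_{i,n+1})_{i\le n}$ given $(T_{ij})_{i<j\le n}$ has a version that is weakly continuous on the support of the data. The criterion in Dempsey and McCullagh (2014b) follows one branch only and admits the comb. The present definition involves all the separation times and excludes it.

**Theorem 4.1.** *A Markov branching process with these holding times has weakly continuous predictions if and only if it is the star or, for some $c>0$ and $0\le\sigma<1$,*
$$\lambda(n_1,\ldots,n_k)=c\,\sigma^{k-2}(k-2)!\;\frac{\prod_j(1-\sigma)^{\uparrow(n_j-1)}}{(1-\sigma)^{\uparrow(n-1)}}, \tag{4.2}$$
*where $0^0=1$. The only binary solution is $\sigma=0$, the critical beta-splitting model $\lambda(i,j)=c\,\Gamma(i)\Gamma(j)/\Gamma(i+j)$.*

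*Proof.* On each shape of positive probability, the rule in Section 4.1 is continuous and the data have a positive density. Any continuous version therefore agrees with that rule there.

Fix blocks of sizes $n_1,\ldots,n_k$, each carrying a possible subtree whose splits occur after time $1$. Join them by splits of positive rate at times tending to $1$. The limiting data do not depend on how the blocks are joined. In the limiting prediction, the new particle stays with block $j$ beyond time $1$ with probability $e^{-\lambda(n,1)}$ times the product of the $\pi$'s along the path to that block. Weak continuity implies that this product is the same for every way of joining the blocks.

If $\lambda(2,1)=0$, the process is the star. Otherwise $\lambda(m,1)>0$ for all $m$, by Lemma 2.2. Comparing the paths to particle $1$ in $((1,2),3)$ and $(1,(2,3))$ gives
$$\lambda(3,1)/\lambda(1,1)=\lambda(2,2)/\lambda(2,1).$$
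So $\lambda(2,2)>0$, and by Lemma 2.2 every binary rate is positive.

The same comparison for three blocks of sizes $i,j,1$ gives
$$\pi_1(i,j+1)=\pi_1(i+j,1)\,\pi_1(i,j).$$
Put $r_1=1$ and $r_{m+1}=r_m/\pi_1(m,1)$. By induction, $\pi_1(i,j)=r_i/r_{i+j}$. Comparing any split of positive rate with a binary resolution now gives
$$\lambda(\mathbf n+e_j)=\lambda(\mathbf n)\,r_{n_j}/r_n.$$
By (4.1), this also holds when $\lambda(\mathbf n)=0$. It follows that $\lambda(\mathbf n)=v_k\prod_jf_{n_j}/f_n$, where $f_m=r_1\cdots r_{m-1}$, $v_k\ge0$ and $v_2>0$. Equation (4.1) becomes
$$v_{k+1}=v_k\Bigl(r_n-\sum_jr_{n_j}\Bigr).$$
Write $v_3/v_2=\sigma/(1-\sigma)$ with $0\le\sigma<1$. The case $k=2$ gives $r_m=(m-\sigma)/(1-\sigma)$. The general case then gives $v_{k+1}=v_k(k-1)\sigma/(1-\sigma)$, and (4.2) follows.

Conversely, the star has continuous predictions. The rates (4.2) satisfy (4.1), with $\pi_j=(n_j-\sigma)/(n-\sigma)$ and $\lambda(m,1)=c/(m-\sigma)$. This rule makes sense on every tree. Let $N_i(t)$ be the size at time $t$ of the block containing $i$. The branch probabilities telescope, so
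$$\operatorname{pr}(T_{i,n+1}>t\mid\text{data})=\frac{N_i(t)-\sigma}{n-\sigma}\exp\Bigl(-\int_0^t\frac{c\,ds}{N_i(s)-\sigma}\Bigr). \tag{4.3}$$
Consider a joint event $\{T_{i,n+1}>t_i,\ i\in I\}$, and let $t_j$ be the largest threshold. The event equals $\{T_{j,n+1}>t_j\}$ if $T_{ij}>t_i$ for all $i\in I\setminus\{j\}$, and it is empty otherwise. By (4.3), its probability is continuous in the data wherever no threshold equals an observed time. This proves weak continuity. ∎

Formula (4.3) has the form of the predictive survival function of the harmonic process of Dempsey and McCullagh (2014a), with $\rho=-\sigma$. The rates (4.2) are those of the Poisson–Dirichlet $(\sigma,-\sigma)$ members of the Gibbs family of McCullagh, Pitman and Winkel (2008). For $\sigma>0$ they also occur as instantaneous splitting rates of Ruelle's cascades (Basdevant, 2006).

## 5 Conclusion

For exchangeable consistent trees, conditional independence across edges already imposes much of the structure that is usually postulated. Rooted processes that admit two disjoint non-singleton clades follow a splitting rule after their first split. Unrooted processes are those listed in Theorem 3.1, and the diffuse ones have the shapes of samples from stable trees. These results concern shapes only, and rooted non-binary trees with a single spine have not been classified here.

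Two familiar binary models now have short axiomatic descriptions. The uniform tree is the only unrooted binary Markov process other than the caterpillar. The critical beta-splitting tree is the only binary Markov branching process whose predictions, with exponential holding times, are weakly continuous.

## Appendix A. Proof of Lemma 2.2

Fix $a\in A_0$ and $b\in B_0$, taking $b=0$ in the rooted case. Order the other leaves by the points at which they meet the path from $a$ to $b$. Thus $i\prec j$ means $[\{a,i\}|\{j,b\}]$. This is an exchangeable ranking with ties. The event $[A|B]$ occurs exactly when every member of $A\setminus\{a\}$ strictly precedes every member of $B\setminus\{b\}$.

As in Gnedin (1997), let $V_i$ be the limiting frequency of $\{m:m\preceq i\}$. Almost surely, $i\prec j$ if and only if $V_i<V_j$. To see this, suppose that $i\prec j$ and $V_i=V_j$. The exchangeable sequence $1(i\prec m\preceq j)$, $m\ne i,j$, then has frequency zero, so it vanishes almost surely. Hence $j$ is the sole immediate successor of $i$. For fixed $i$ and different $j$, these events are disjoint and equally likely, so they are null.

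The $V_i$ are exchangeable. Let $F$ be their random distribution function. Condition on $F$, on the tree on $A_0\cup B_0$, and on the values $V_i$ of its leaves. By de Finetti's theorem, the remaining $V_i$ are then independent with law $F$.

Let $x$ be the largest value in $A_0\setminus\{a\}$, and $y$ the smallest in $B_0\setminus\{b\}$. On $E$ we have $x<y$. Since $x$ and $y$ are values sampled from $F$, almost surely
$$0<F(x)\le F(y-)<1.$$
Put $\xi=k-k_0$ and $\eta=l-l_0$. Represent the $\xi$ additional values in $A$ as $F^{-1}$ of uniform variables, and integrate over the largest of these. This gives $P_E(k,l)=E(J;E)$, where
$$J=F(x)^\xi\{1-F(x)\}^\eta+\int_{F(x)}^{F(y-)}\xi\,u^{\xi-1}\{1-F(F^{-1}(u))\}^\eta\,du.$$
The formula also holds when $\xi$ or $\eta$ is zero.

For each outcome, all the bases of the powers are bounded away from zero, so $J$ is an entire function of $(\xi,\eta)$. For $\operatorname{Re}\xi>0$ and $\operatorname{Re}\eta>0$,
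$$|J|\le1+|\xi|/\operatorname{Re}\xi.$$
Its expectation is therefore holomorphic there, with the required growth. For real $\xi,\eta\ge0$ we have $0<J\le1$. This gives continuity by dominated convergence, and strict positivity when $\operatorname{pr}(E)>0$. ∎

## Appendix B. Proof of Lemma 3.5

Let $F(x,y)=\sum b(k,s)x^ky^s/(k!\,s!)$, and let $F_m$ be the sum over $k+s\le m$. Consider the curve
$$x_t=(1-e^{-\alpha t})/\alpha,\qquad y_t=1-e^{-t},$$
along which $x'=1-\alpha x$ and $y'=1-y$. The recursion gives
$$\frac d{dt}F_m(x_t,y_t)=\gamma F_{m-1}(x_t,y_t)-\sum_{k+s=m}(k\alpha+s)\,b(k,s)\frac{x_t^ky_t^s}{k!\,s!}\le\gamma F_m(x_t,y_t).$$
Hence $F(x_t,y_t)\le b(0,0)e^{\gamma t}$, and the series converges for $|x|<1/\alpha$, $|y|<1$.

On the box $(0,1/\alpha)\times(0,1)$, put $G(u,v)=F(1/\alpha-u,1-v)$. This function is completely monotone, meaning that $(-\partial_u)^k(-\partial_v)^sG\ge0$ for all $k,s\ge0$. The recursion gives $\alpha uG_u+vG_v=-\gamma G$, so
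$$G(u,v)=c^\gamma G(c^\alpha u,cv),\qquad0<c\le1.$$
Taking $c$ small, this identity extends $G$ to a completely monotone function on $(0,\infty)^2$, and it then holds for every $c>0$.

By the multivariate form of Bernstein's theorem (Bochner, 1955, Chapter 4), a completely monotone function on $(0,\infty)^2$ is the Laplace transform of a unique measure $N$ on $[0,\infty)^2$. Uniqueness and the last display give the scaling of $N$. Differentiation at $(1/\alpha,1)$ gives the formula for $b(k,s)$. ∎

## References

Aldous, D. (1993). The continuum random tree III. *Ann. Probab.* 21, 248–289.

Aldous, D. (1996). Probability distributions on cladograms. In *Random Discrete Structures*, 1–18. Springer.

Basdevant, A.-L. (2006). Ruelle's probability cascades seen as a fragmentation process. *Markov Process. Related Fields* 12, 447–474.

Bertoin, J. (2001). Homogeneous fragmentation processes. *Probab. Theory Related Fields* 121, 301–318.

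Bochner, S. (1955). *Harmonic Analysis and the Theory of Probability*. University of California Press.

Brigo, D., Mai, J.-F. and Scherer, M. (2013). Consistent iterated simulation of multi-variate default times: a Markovian indicators characterization. arXiv:1306.0887.

Dempsey, W. and McCullagh, P. (2014a). Weak continuity of predictive distribution for Markov survival processes. arXiv:1411.5715.

Dempsey, W. and McCullagh, P. (2014b). The pilgrim process. arXiv:1412.1490.

Duquesne, T. and Le Gall, J.-F. (2002). Random trees, Lévy processes and spatial branching processes. *Astérisque* 281.

Gnedin, A. (1997). The representation of composition structures. *Ann. Probab.* 25, 1437–1450.

Gnedin, A. and Pitman, J. (2005). Self-similar and Markov composition structures. arXiv:math/0505687.

Haas, B., Miermont, G., Pitman, J. and Winkel, M. (2008). Continuum tree asymptotics of discrete fragmentations and applications to phylogenetic models. *Ann. Probab.* 36, 1790–1837.

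Haas, B., Pitman, J. and Winkel, M. (2009). Spinal partitions and invariance under re-rooting of continuum random trees. *Ann. Probab.* 37, 1381–1411.

Larget, B. (2013). The estimation of tree posterior probabilities using conditional clade probability distributions. *Syst. Biol.* 62, 501–511.

Marchal, P. (2008). A note on the fragmentation of a stable tree. In *Fifth Colloquium on Mathematics and Computer Science*, DMTCS Proceedings.

McCullagh, P., Pitman, J. and Winkel, M. (2008). Gibbs fragmentation trees. *Bernoulli* 14, 988–1002.

Rogers, L. C. G. and Pitman, J. (1981). Markov functions. *Ann. Probab.* 9, 573–582.
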